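# On the Complexity of Policy Gradient Methods with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the speed of policy gradient methods with exact line search depends on the initial distribution in finite discounted MDPs. Bhandari and Russo (2021) proved a common bound of $\tilde O(H/\rho_{\min})$ iterations for four such methods, where $H$ is the effective horizon and $\rho_{\min}$ is the smallest initial probability. They asked whether the factor $1/\rho_{\min}$ is needed. The answer depends on the method. For Frank-Wolfe the factor can be reduced exponentially: $O(H^2\log(H/\rho_{\min})\log(1/\epsilon))$ iterations suffice, and we prove a nearly matching lower bound. For projected gradient descent, mirror descent and natural policy gradient it is essentially necessary. With a uniform initial distribution on $n$ states, a uniform initial policy and any fixed discount factor, these methods can need $n^{1-o(1)}$ iterations to match the guarantee of two policy iteration steps.

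## 1 Introduction

Policy gradient methods (Williams, 1992; Sutton et al., 2000; Kakade, 2002) turn a control problem into the minimization of a scalar loss, to which any general purpose optimizer can be applied. Their fastest known guarantees, however, use step-sizes designed with dynamic programming in mind. It is natural to ask how much of that speed remains when the loss itself chooses the step.

Bhandari and Russo (2021) studied this question for Frank-Wolfe, projected gradient descent, mirror descent and natural policy gradient (NPG). Each method searches along a curve that ends at a policy iteration update, so exact line search lowers the loss at least as much as policy iteration would. From this they obtained

$$
\|J_{\pi^t}-J^*\|_\infty\le \big(1-\rho_{\min}(1-\gamma)\big)^t\,\frac{\|J_{\pi^0}-J^*\|_\infty}{\rho_{\min}}. \tag{1}
$$

With $n$ states we have $\rho_{\min}\le 1/n$, so (1) says nothing about the first $n$ iterations. Policy iteration contracts at rate $\gamma$ whatever the number of states. Bhandari and Russo asked whether this gap comes from their proof. A numerical example for Frank-Wolfe led them to suggest that it might be unavoidable.

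In this work we answer their question for all four methods. Write $H=1/(1-\gamma)$ and take the initial distribution to be uniform.

- Frank-Wolfe needs only $O(H^2\log(nH)\log(1/\epsilon))$ iterations. The reason is that its line search objective has no local minimum near zero.
- This bound is tight, jointly in $H$, $n$ and $\epsilon$, up to a factor $\log^2(H\log n)$. In particular, line search can square the horizon dependence of policy iteration.
- The other three methods can need $n^{1-o(1)}$ iterations. For them, the exponent of $\rho_{\min}$ in the rate (1) cannot be improved.

The last conclusion is most surprising for NPG, which is known for guarantees that do not depend on the number of states. It has such a guarantee with any constant step-size (Agarwal et al., 2021). Choosing the best step-size at every iteration destroys it.

**Scope and purpose of this work:** We use exact gradients and the class of all stochastic policies, so every slowdown we exhibit is caused by the choice of step-size. The upper bound also covers approximate line search and Armijo backtracking. The lower bounds are worst-case constructions and are not meant to describe typical problems.

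**On related work:** Linear rates for prescribed or adaptive step-sizes were developed by Khodadadian et al. (2021), Xiao (2022), Liu et al. (2024) and Nanda and Chen (2026). Johnson et al. (2023) showed that policy mirror descent can attain the rate $\gamma$ and that no better dimension-free rate is possible. These results prescribe the steps, whereas for line search the difficulty is to find out which steps are taken. To our knowledge, earlier linear rates for line search all rest on the one-step comparison behind (1); see Liu et al. (2024, Remark 3.2). Frank-Wolfe is the exact form of conservative policy iteration (Kakade and Langford, 2002), and Scherrer (2014) observed experimentally that a line search version of the latter stops after very few iterations.

The lower bound of Li et al. (2023) concerns plain softmax gradients with small steps. Those of Fearnley (2010) and Zhong and Ye (2026) concern problems on which policy iteration itself is slow, while it is fast on all of our examples. We borrow the general idea of gadgets that delay and distract an improvement algorithm from Friedmann (2009) and Fearnley (2010).

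## 2 Problem Formulation

An MDP has $n$ states, $k$ actions, costs $g(s,i)$, transition probabilities $P(s'|s,i)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. We treat $\rho$ as a row vector and assume $\rho_{\min}=\min_s\rho(s)>0$. A policy $\pi$ assigns a distribution over actions to each state. It induces a cost vector $g_\pi$ and a transition matrix $P_\pi$.

**Cost-to-go functions and Bellman operators.** Let $T_\pi J=g_\pi+\gamma P_\pi J$ and $TJ=\min_\pi T_\pi J$. These operators are monotone $\gamma$-contractions in the maximum norm $\|\cdot\|$, with fixed points $J_\pi$ and $J^*$ (Puterman, 1994). Set $Q_\pi(s,i)=g(s,i)+\gamma\sum_{s'}P(s'|s,i)J_\pi(s')$. Subtracting Bellman equations gives

$$
J_\pi-J_{\pi'}=(I-\gamma P_{\pi'})^{-1}(J_\pi-T_{\pi'}J_\pi). \tag{2}
$$

Inequalities between vectors or matrices are entrywise.

**Loss function and state distributions.** The loss is $\ell(\pi)=(1-\gamma)\rho J_\pi$, with minimum $\ell^*$. The occupancy measure $\eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}$ satisfies $(1-\gamma)\rho\le\eta_\pi\le1$. The policy gradient has entries $\eta_\pi(s)Q_\pi(s,i)$.

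## 3 Policy gradient methods with line search

Let $\pi_+$ be the policy iteration update of $\pi$. It selects an action minimizing $Q_\pi(s,\cdot)$, with ties going to the lowest index. Each method defines a curve of policies $\pi_\alpha$.

**Frank-Wolfe.** $\pi_\alpha=(1-\alpha)\pi+\alpha\pi_+$ for $\alpha\in[0,1]$.

**Projected gradient descent.** $\pi_\alpha(s)$ is the Euclidean projection of $\pi(s)-\alpha\eta_\pi(s)Q_\pi(s,\cdot)$ onto the simplex.

**Mirror descent.** $\pi_\alpha(s,i)\propto\pi(s,i)\exp\{-\alpha\eta_\pi(s)Q_\pi(s,i)\}$.

**Natural policy gradient.** $\pi_\alpha(s,i)\propto\pi(s,i)\exp\{-\alpha Q_\pi(s,i)\}$.

For the last three methods $\alpha$ ranges over $[0,\infty]$, with $\pi_\infty$ defined as a limit.

**Exact line search.** The next iterate $\pi^{t+1}$ is any minimizer of $\ell$ on the curve starting at $\pi^t$. If mirror descent or NPG selects $\alpha=\infty$, some actions are lost forever. Our examples do not exploit this. Their steps are finite, so a policy iteration update is always among the candidates.

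**Lemma 1.** *For all four methods and all $\alpha$, $J_{\pi_\alpha}\le J_\pi$. For Frank-Wolfe, $\|J_{\pi_\alpha}-J^*\|\le(1-\alpha(1-\gamma))\|J_\pi-J^*\|$.*

This lemma is known, and its second claim is Theorem 1(b) of Bhandari and Russo (2021).

*Proof.* At each state, the last three methods minimize $\langle Q_\pi(s,\cdot),p\rangle$ plus a nonnegative penalty that vanishes at $p=\pi(s)$. Hence $T_{\pi_\alpha}J_\pi\le J_\pi$, and (2) applies. For Frank-Wolfe, $J_\pi-T_{\pi_\alpha}J_\pi=\alpha(J_\pi-TJ_\pi)\ge0$. So (2) gives $J^*\le J_{\pi_\alpha}\le(1-\alpha)J_\pi+\alpha TJ_\pi$, and contraction of $T$ finishes the proof. ∎

## 4 Why Frank-Wolfe never takes a very short step

A longer step can hurt only by diverting trajectories from the states where improvement occurs. A Frank-Wolfe step of size $\alpha$ retains at least a fraction $(1-\alpha)^j$ of the probability of each path of length $j$. A short step can therefore be optimal only if the improvement comes mainly from long paths. Discounting rules this out beyond a length that is logarithmic in $1/\rho_{\min}$. Define

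$$
L=H\min\{\,n,\ \log(eH/\rho_{\min})\,\}.
$$

**Lemma 2 (Shape of the line search objective).** *Suppose $\pi$ is not optimal, and let $\phi(\alpha)=\ell(\pi)-\ell(\pi_\alpha)$ along the Frank-Wolfe segment. Then*

$$
\frac{\phi(\alpha)}{\alpha(1-\alpha)^L}
$$

*is positive and nondecreasing on $(0,1)$. In particular, $\phi$ is strictly increasing on $[0,1/(1+L)]$.*

*Proof.* Write $A=J_\pi-TJ_\pi\ge0$ and $P_\alpha=P_{\pi_\alpha}$. By (2), $\phi(\alpha)=(1-\gamma)\alpha F(\alpha)$, where

$$
F(\alpha)=\sum_{j\ge0}\gamma^j\rho P_\alpha^jA\ \ge\ \rho A\ \ge\ \rho_{\min}\|A\|>0.
$$

We have $\frac{d}{d\alpha}P_\alpha=P_{\pi_+}-P_\pi\ge-P_\alpha/(1-\alpha)$. Since $P_\alpha$ is nonnegative, the product rule gives $\frac{d}{d\alpha}P_\alpha^j\ge-jP_\alpha^j/(1-\alpha)$. Thus

$$
\frac{F'(\alpha)}{F(\alpha)}\ge-\frac{\mathbb E[X]}{1-\alpha},\qquad\text{where } \Pr(X=j)=\frac{\gamma^j\rho P_\alpha^jA}{F(\alpha)} .
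$$

It suffices to show $\mathbb E[X]\le L$. Because $\rho P_\alpha^jA\le\|A\|$, we have $\Pr(X\ge j)\le(H/\rho_{\min})e^{-j/H}$. Therefore

$$
\mathbb E[X]\le\int_0^\infty\min\{1,(H/\rho_{\min})e^{-x/H}\}\,dx=H\log(eH/\rho_{\min}).
$$

For the other bound, let $G=(I-\gamma P_\alpha)^{-1}$ and let $\tau_x$ be the hitting time of state $x$. The strong Markov property gives $G(s,x)\le H\,\mathbb E_s[\gamma^{\tau_x}]$ and $\mathbb E_s[\gamma^{\tau_x}]G(x,s')\le G(s,s')$. Summing over $x$ yields $G^2\le nHG$. Hence $\mathbb E[X]\le\rho G^2A/\rho GA\le nH$. ∎

## 5 Main result: the complexity of exact line search

Part (a) below follows directly from Lemma 2. Part (b) shows that line search can be made to take nearly the shortest step the lemma permits, at every iteration of a long run. Part (c) shows that no comparable guarantee exists for the other methods. Throughout, $c$ and $C$ denote positive universal constants.

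**Theorem 1.** *Suppose step-sizes are chosen by exact line search.*

**(a) Upper bound for Frank-Wolfe.** *For every MDP and initial policy,*

$$
\|J_{\pi^t}-J^*\|\le\Big(1-\frac{1-\gamma}{1+L}\Big)^t\|J_{\pi^0}-J^*\| .
$$

**(b) Lower bound for Frank-Wolfe.** *Let $\gamma\ge1/2$ and $n\ge H^C$. There is a two-action MDP with $n$ states and uniform $\rho$, and an initial policy, with the following property. For every $\epsilon\in[n^{-1/20},1/8]$, reaching $\|J_{\pi^t}-J^*\|\le\epsilon\|J_{\pi^0}-J^*\|$ requires*

$$
t\ \ge\ c\,\frac{H^2\,\log n\,\log(1/\epsilon)}{\log^2(H\log n)} .
$$

**(c) Lower bound for projected gradient descent, mirror descent and NPG.** *Let $\gamma\in(0,1)$ and let $m,D\ge2$ be integers. For each of these methods there is an MDP with $n\le CD^2m^{D+2}\gamma^{-D-5}$ states, costs in $[0,2]$ and uniform $\rho$ such that, starting from the uniform policy,*

$$
\|J_{\pi^t}-J^*\|\ge\gamma^2\|J_{\pi^0}-J^*\|\quad\text{and}\quad \ell(\pi^t)-\ell^*\ge c(1-\gamma)\gamma^{D+5}\qquad\text{for all }t\le m^D/2 .
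$$

*For mirror descent and NPG, the MDP has two actions.*

**Discussion of results:**

1. *Dependence on $\rho_{\min}$.* In part (c), $\rho_{\min}=1/n$. For fixed $\gamma$, taking $m=2^D$ gives $ne^{-O(\sqrt{\log n})}$ iterations. Taking $m=2$ and $\gamma=1-1/D$ gives $\Omega(n/\log^2n)$ iterations with a horizon of only $O(\log n)$. If $\gamma$ and $D$ are fixed and $m$ grows, the loss itself stays a constant above its minimum for $\Omega(n^{D/(D+2)})$ iterations. Every trajectory in these examples is absorbed within $D+3$ periods, so policy iteration solves them in at most $D+3$ steps.

2. *On inexact line search.* Let $\bar\alpha=1/(1+L)$. Lemma 2 shows that every local minimizer of the loss on the segment is at least $\bar\alpha$. It also gives $\phi(\alpha)\le e(\alpha/\bar\alpha)\phi(\bar\alpha)$ for $\alpha\le\bar\alpha$. So a step that achieves a fraction $\beta$ of the best improvement is at least $\beta\bar\alpha/e$. Finally, it gives $\phi(\alpha)\ge(1-\alpha)^L\alpha\phi'(0)$. Halving from $\alpha=1$ until the Armijo test $\phi(\alpha)\ge\alpha\phi'(0)/2$ passes therefore returns a step of at least $1/(4L)$. Each rule inherits the rate in (a) up to a constant factor in the iteration count.

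3. *Replacing $\rho_{\min}$ by a mismatch coefficient.* Suppose costs lie in $[0,1]$ and $\eta_{\pi^*}\le\kappa\rho$ for an optimal policy $\pi^*$. Then $\|A\|\le H$, and (2) gives $\ell(\pi)-\ell^*\le\eta_{\pi^*}A\le\kappa\rho A$. While the gap exceeds $\epsilon$, the proof of Lemma 2 thus applies with $\epsilon/(\kappa H)$ in place of $\rho_{\min}$. Frank-Wolfe reaches a gap of $\epsilon$ in $O(H^2\log(\kappa H/\epsilon)\log(1/\epsilon))$ iterations.

4. *Ties and the number of actions.* Part (a) holds for any tie-breaking rule, while part (b) uses the rule of Section 3. For projected gradient descent, part (c) uses a very large number of duplicated actions. This suffices to show that the exponent in (1), which does not involve $k$, is sharp. Appendix B shows that with only two actions the method can still need $\Omega(n^{1/3})$ iterations.

### 5.1 Proof of Theorem 1

#### Part (a): Upper bound for Frank-Wolfe

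If $\pi^t$ is not optimal, Lemma 2 shows that the selected step is at least $1/(1+L)$. Lemma 1 then gives the stated contraction. If $\pi^t$ is optimal, so is $\pi^{t+1}$. ∎

#### Conventions for the lower bounds

We specify rewards in $[-1,1]$ and let the cost be one minus the reward. Then $V_\pi=H-J_\pi$ is the discounted reward, which we call the *value*. Unspecified rewards are zero. To *end* is to move to an absorbing state with zero reward. A *feeder* of $s$ is a state that no state leads to and whose actions all lead to $s$.

Since $\rho$ is uniform, line search maximizes $\sum_sV_{\pi_\alpha}(s)$. Feeders let us weight the terms of this sum. All our examples have $V_{\pi^0}\ge0$. By Lemma 1, no trial step lowers any value, so values remain nonnegative.

#### Part (b): Lower bound for Frank-Wolfe

We build a chain whose progress is limited by the sum of the steps taken, together with *decoys* that pay off only for steps near a small number $a$. Some decoy must become available at every iteration. It must also be almost exhausted by that one step, since otherwise its remaining value would later reward a long step. Delay lines between the chain and the decoys provide both properties.

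**Step 1: The MDP.** Set

$$
K=\Big\lfloor \frac{H\log n}{100}\Big\rfloor,\quad a=\frac{128\log K}{K},\quad \delta=\frac1{2K},\quad \zeta=K^{-3},\quad h_j=(\gamma(1-\delta))^j .
$$

For large $C$, we have $K\ge H$ and $K$ exceeds any required constant. The two actions are *wait*, which wins ties, and *go*. The initial policy waits everywhere.

*The chain* has states $y_0,\dots,y_K$. State $y_0$ pays 1 and ends. At $y_j$ with $j\ge1$, waiting ends, and going pays $-\gamma\delta h_{j-1}$ and moves to $y_{j-1}$. The optimal value of $y_j$ is $h_j$.

*The delay lines* have states $d_j(i,l)$ for $0\le j\le K$, $0\le i\le2K$ and $0\le l\le8K$. Here $l$ is the number of periods left and $i$ is the number of go actions still required. When $l\ge1$, both actions reduce $l$ by one, and going also replaces $i$ by $\max\{i-1,0\}$. State $d_j(i,0)$ moves to $y_j$ if $i=0$ and ends otherwise.

*The decoys* are indexed by the pairs $(j,i)$ with $1\le j\le K$ and $K\le i\le2K$, and the pairs $(0,i)$ with $1\le i\le2K$. There are at most $3K^2$ of them. A decoy lasts $K$ periods, and its state records the elapsed time and a count that starts at zero. Waiting leaves the count unchanged. Going increases it by one, except that with probability $K^{-4}$ it permanently replaces the count by a symbol $\star$. From its states at time $K$, decoy $(j,i)$

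- moves to $d_j(i-1,8K)$ if the count is $\star$;
- moves to $d_j(i,8K)$ if the count lies in $I=[3aK/4,\,3aK/2]$;
- ends otherwise.

Call the $n_0=O(K^4)$ states defined so far the *core*. All values are at most 1. A feeder of the entrance of decoy $(j,i)$ has value at most $\bar V_j=\gamma^{9K+3}h_j$. Give that entrance $\lceil4n_0/\bar V_j\rceil$ feeders. The *weight* of the decoy is $\bar V_j$ times this number, and it lies in $[4n_0,5n_0]$. Its *score* is the value of one feeder divided by $\bar V_j$.

Since $\gamma\ge e^{-2/H}$, we have $\bar V_j\ge\frac12e^{-25K/H}\ge\frac12n^{-1/4}$. The construction thus uses $O(K^6n^{1/4})$ states, which is at most $n$ for large $C$. Add isolated absorbing states to reach exactly $n$.

**Step 2: Timing.** Call a Frank-Wolfe run *regular* if all its steps lie in $[a/2,2a]$. Let $t_j$ be the first iteration at which $y_j$ has positive value, and put $r=\lceil\log_2(2K)\rceil$. The next lemma is proved in Appendix A.

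**Lemma 3.** *In every infinite regular run:*

*(i) $t_0=0$ and $t_j<t_{j+1}\le t_j+K+1$. Also $t_{j+r}-t_j>1/(4a)$ for $1\le j\le K-r$.*

*(ii) The value of $d_j(i,8K)$ is positive exactly at iterations $t\ge t_j+i$. If $(j,i)$ is a decoy, this value is at least $(1-2\zeta)\gamma^{8K+1}h_j$ at iteration $t_j+i$.*

**Step 3: Line search is regular until $t_K$.** Suppose the steps before iteration $t$ lie in $[a/2,2a]$ and that $y_K$ still has value zero. Apply Lemma 3 to the run obtained by continuing with steps equal to $a$.

Say that decoy $(j,i)$ *fires* at iteration $t_j+i-1$. Whether it has fired by iteration $t$ depends only on the run so far. By (i), the integer intervals $[0,2K-1]$ and $[t_j+K-1,\,t_j+2K-1]$ cover $[0,t_K]$. So at least one decoy fires at $t$.

In a decoy that fires later, both destinations have had value zero so far. Its states have always been tied, so they wait under every trial step. The count stays at zero, and the score is zero.

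In a decoy that fires now, only the destination for $\star$ has positive value. Going is therefore strictly better at every decision state with a numerical count. Under trial step $\alpha$, the final count can be coupled to a $\mathrm{Bin}(K,\alpha)$ variable so that they agree with probability at least $1-\zeta$. Chernoff bounds give

$$
\Pr(\mathrm{Bin}(K,a)\notin I)\le2e^{-aK/32}\le\zeta,\qquad \Pr(\mathrm{Bin}(K,\alpha)\in I)\le e^{-aK/24}\le\zeta\quad\text{for }\alpha\notin[a/2,2a].
$$

Together with (ii), these show that the score is at least $1-4\zeta$ at $\alpha=a$, and at most $2\zeta$ for $\alpha\notin[a/2,2a]$.

Consider the following sum of nonnegative terms:

$$
\Phi_t(\pi)=\sum_{s\in\text{core}}(1-V_\pi(s))+\sum_{\text{decoys fired by }t}\text{weight}\cdot(1-\text{score}).
$$

The remaining decoys contribute nothing to the total value along the segment, so line search minimizes $\Phi_t$. Comparing with the step $a$ and using Lemma 1,

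$$
\Phi_t(\pi^{t+1})\le\Phi_{t-1}(\pi^t)+20\zeta n_0\cdot\#\{\text{decoys firing at }t\}.
$$

The same inequality held at every earlier iteration, and $\Phi_{-1}(\pi^0)\le n_0$. Hence $\Phi_t(\pi^{t+1})\le n_0+60n_0/K\le2n_0$. A decoy firing at $t$ has weight at least $4n_0$, so its score under $\pi^{t+1}$ is at least $1/2$. The selected step must therefore lie in $[a/2,2a]$.

**Step 4: Completing the proof.** Let $j=\lceil H\log(1/\epsilon)/6\rceil$. The range of $\epsilon$ ensures $j\le K$ and $h_j\ge e^{-3j/H}>\epsilon$. The initial error is at most 1, and the error at $y_j$ equals $h_j$ before iteration $t_j$. By (i), at least $\lfloor(j-1)/r\rfloor/(4a)$ iterations are needed.

In addition, $t_K\ge K\ge1/(4a)$. So for $t\le1/(4a)$, state $y_1$ goes with probability at most $2at\le1/2$, and its error is at least $h_1/2>1/8$. The number of iterations needed is thus at least

$$
\frac{\max\{1,\lfloor(j-1)/r\rfloor\}}{4a}\ge\frac{j}{8ar}.
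$$

Substituting the values of $j$, $a$ and $r$ proves (b). ∎

#### Part (c): Projected gradient descent, mirror descent and NPG

Under these methods, different states can react to very different step-sizes. We use this to offer many gains, each available only on its own interval of step-sizes, so that line search collects one per iteration. Each available gain also slightly improves the policy iteration endpoint. To keep that endpoint unattractive, we arrange the gains in a tree and expose only a few at a time.

**Step 1: The MDP.** Take a complete $m$-ary tree of depth $D$. Number its nodes $0,1,\dots,Z$ in depth-first preorder, with root $0$. Write $|y|$ for the depth of node $y$, and put $q=mD$. If $y$ is the $i$-th child of its parent, define its rank by

$$
\mathrm{rk}(y)=m|y|-i+1\in\{1,\dots,q\}.
$$

Let $R$ be a large integer and $\theta=R^{-1/4}$. The symbols $o(\cdot)$, $O(\cdot)$ and $\Omega(\cdot)$ in this part refer to $R\to\infty$ with $\gamma,m,D$ fixed. The number of states will not depend on $R$.

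The root has a state $v_0$ of optimal value 1. Every other node $y$ has two states $u_y$ and $v_y$, each of which can *exit* or *continue*. Exiting moves to $v_0$ with probability $\theta$ and ends otherwise. Continuing moves from $u_y$ to $v_y$, and from $v_y$ to the $v$-state of its parent. The *default* is to exit at $v_y$ and to continue at $u_y$. We call the other choice the *switch*.

The *group* of $y$ consists of $v_y$, $u_y$ and $N_y$ feeders of $u_y$. Its total optimal value is $W_y+o(1)$, where $W_y=\gamma^{|y|}(1+\gamma+\gamma^2N_y)$. Choose the least $N_y$ for which $W_y\ge(q+3)\,\mathrm{rk}(y)$. Then

$$
(q+3)\,\mathrm{rk}(y)\le W_y<(q+3)\,\mathrm{rk}(y)+1. \tag{3}
$$

This uses at most a universal constant times $q^2m^D\gamma^{-D-2}$ states.

**Step 2: Setting the reaction thresholds.** Put $\lambda(v_y)=4y-2$ and $\lambda(u_y)=4y$ for $y\ge1$. At these states, let $\Delta(s)$ be the current state-action value of the switch minus that of the default. Let $p_\alpha(s)$ be the probability of switching under trial step $\alpha$.

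We call the first $Z$ updates of projected gradient descent *stages* $1,\dots,Z$. For mirror descent and NPG, the stages are the $Z$ updates that follow one opening update. The next lemma is proved in Appendix A.

**Lemma 4.** *The MDP can be completed so that the properties below hold from the uniform initial policy, for some $\omega>0$. The completion multiplies the number of states by at most $7\gamma^{-3}$, perturbs rewards in the groups by at most $1/R$, and keeps all values in $[0,1+o(1)]$. It uses two actions for mirror descent and NPG.*

*Let $s$ be $u_y$ or $v_y$, and consider a stage such that all earlier stages used steps of at most $\omega R^{\lambda(s)-1}$.*

*(i) If $\alpha\le\omega R^{\lambda(s)-1}$ or $\Delta(s)\le0$, then $p_\alpha(s)=O(1/R)$.*

*(ii) If $\alpha\ge\omega R^{\lambda(s)+1}$ and $\Delta(s)\ge R^{-1/2}$, then $p_\alpha(s)=1-O(1/R)$.*

*Moreover, $v_0$ has value $1-o(1)$ when stage 1 begins. The trial step $\omega R^3$ in that stage brings every state outside the groups within $o(1)$ of its optimal value.*

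**Step 3: One node per stage.** Define the disjoint intervals $I_y=(\omega R^{4y-3},\omega R^{4y+1})$. We prove by induction that stage $z$ has the following outcome:

- the selected step lies in $I_z$;
- each group numbered above $z$ has total value $o(1)$;
- every other state is within $o(1)$ of its optimal value.

Assume this for earlier stages. Lemma 4 then applies to $u_y$ and $v_y$ for all $y\ge z$. Taking $\alpha=0$ in (i) shows that each such $v_y$ currently has value $\gamma\theta(1+o(1))$. Hence

$$
\Delta(u_y)=\gamma(1-\gamma)\theta(1+o(1))\ge R^{-1/2}.
$$

Call $y\ge z$ *exposed* if its parent is numbered below $z$.

If $y\ge z$ is not exposed, then $\Delta(v_y)=-\gamma(1-\gamma)\theta(1+o(1))<0$. By (i), its group has value $o(1)$ under every trial step.

If $y$ is exposed, then $\Delta(v_y)=\gamma^{|y|}+o(1)$. The total value of its group under trial step $\alpha$ is at most

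$$
\begin{cases}
o(1)&\text{if }\alpha\text{ is below }I_y,\text{ since }v_y\text{ still exits},\\
W_y+o(1)&\text{if }\alpha\in I_y,\\
1+o(1)&\text{if }\alpha\text{ is above }I_y,\text{ since }u_y\text{ now exits}.
\end{cases}
$$

The exposed nodes are $z$, its later siblings, and the later siblings of its ancestors. There are at most $q$ of them, and $z$ has strictly the largest rank. By (3), $W_z\ge q+3$, and $W_y<W_z-q-2$ for every other exposed $y$. A step $\alpha\notin I_z$ lies in at most one interval $I_y$. For such a step, the groups numbered $z$ and above therefore have total value at most $W_z-2+o(1)$.

Now try $\alpha=\omega R^{4z-1}$. By Lemma 4, both $v_z$ and $u_z$ continue with probability $1-o(1)$, so group $z$ has value $W_z-o(1)$. The earlier groups and the states outside the groups are within $o(1)$ of optimal. This follows from Lemma 1, or from the last claim of Lemma 4 when $z=1$.

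This trial step beats every step outside $I_z$, so line search selects a step in $I_z$. On that interval all later groups have value $o(1)$. The selected policy has total value at least that of the trial policy, and no state exceeds its optimal value. Every remaining state must therefore be within $o(1)$ of optimal. This completes the induction.

**Step 4: Completing the proof.** For $t\le m^D/2\le Z/2$, all groups in the last $\lfloor m/2\rfloor$ subtrees of the root still have value $o(1)$. Some state $v_y$ at depth one thus has error $\gamma-o(1)$, while the initial error is at most $1+o(1)$. This gives the first inequality for large $R$.

Those subtrees contain at least $m^D/3$ leaves, each of rank at least $q/2$. By (3), for large $R$,

$$
\ell(\pi^t)-\ell^*\ge\frac{1-\gamma}{n}\cdot\frac{m^Dq^2}{6}.
$$

The bound $n\le Cq^2m^D\gamma^{-D-5}$ gives the second inequality. ∎

## 6 Conclusion and Future Work

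Doing at least as well as policy iteration in each step does not make a method comparably fast over many steps. Frank-Wolfe moves every state the same fraction of the way to its greedy action, and line search costs it a factor of about $H\log n$ relative to the policy iteration bound. The other three methods let states move on different scales, and line search can cost them a factor of almost $n$.

Some gaps remain. Parts (a) and (b) differ by a factor $\log^2(H\log n)$. We have not shown that the factor $H$ in (1) is needed together with $1/\rho_{\min}$. For projected gradient descent with two actions, we know only that the exponent of $1/\rho_{\min}$ lies between $1/3$ and $1$.

## Appendix A: Proof of supporting lemmas

### Proof of Lemma 3

**The chain.** Let $p_j$ be the probability of going at $y_j$, and put $x_j=V(y_j)/h_j\in[0,1]$. Then $x_0=1$ and

$$
x_j=p_j\,\frac{x_{j-1}-\delta}{1-\delta},\qquad\text{so}\qquad x_j\le p_jx_{j-1},\quad 1-x_j\le(1-p_j)+\frac{1-x_{j-1}}{1-\delta}. \tag{4}
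$$

Going is greedy at $y_j$ exactly when $x_{j-1}>\delta$. Values never decrease, so this holds exactly from iteration $t_j-1$ onward. In particular $t_j>t_{j-1}$.

At iteration $t_j+K$, each of $1-p_1,\dots,1-p_j$ is at most $e^{-aK/2}$. Since $(1-\delta)^{-K}\le2$, (4) gives

$$
1-x_j\le2Ke^{-aK/2}\le\zeta\qquad\text{for }t\ge t_j+K. \tag{5}
$$

Hence $t_{j+1}\le t_j+K+1$. At iteration $t_{j+r}-1$, (4) gives

$$
2^{-r}\le\delta<x_{j+r-1}\le p_j\cdots p_{j+r-1}\le\big(2a(t_{j+r}-t_j)\big)^r .
$$

This proves (i).

**The delay lines.** Fix $j$. We claim that at iteration $t$, for each $i\ge1$, all states $d_j(i,l)$ with $l\ge i$ share a probability $f_i<1$ of going. We also claim that $f_i>0$ exactly when $t\ge t_j+i$. Both claims hold at $t=0$.

Assume them at $t$. Let $G_1,G_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $f_1,f_2,\dots$, where $G_i=\infty$ if $f_i=0$. Put $S_i=G_1+\dots+G_i$ and $S_0=0$. States with $l<i$ have value zero under any policy, so

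$$
V(d_j(i,l))=\gamma^{l+1}V(y_j)\Pr(S_i\le l). \tag{6}
$$

For $1\le i\le l$, going beats waiting by $\gamma^{l+1}V(y_j)\Pr(S_{i-1}\le l-1<S_i)$. Because $f_i<1$, this is positive exactly when $V(y_j),f_1,\dots,f_{i-1}$ are all positive. That is the condition $t\ge t_j+i-1$, which does not depend on $l$. Otherwise the actions tie and waiting is chosen. The step lies in $(0,1)$, so both claims hold at $t+1$. Equation (6) now gives the first assertion of (ii).

At iteration $t_j+i$ and for $u\le i$, the probability $f_u$ has been raised $i-u+1$ times. Hence $1-f_u\le(1-a/2)^{i-u+1}$. It follows that $f_u\ge a/2$ and $1/f_u\le1+2/(a(i-u+1))$. Therefore

$$
\mathbb E\big[(1-a/4)^{-G_u}\big]=\Big(1-\frac{a}{4f_u}\Big)^{-1}\le\exp\Big(\frac{a}{2f_u}\Big)\le\exp\Big(\frac a2+\frac1{i-u+1}\Big).
$$

Since $i\le2K$, Markov's inequality gives

$$
\Pr(S_i>8K)\le e^{-2aK}\cdot 2eKe^{aK}\le\zeta.
$$

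For a decoy, either $j=0$ or $i\ge K$, so $x_j\ge1-\zeta$ by (5). Substituting in (6) proves the second assertion. ∎

### Proof of Lemma 4

Throughout, $\eta_\pi(s)\in[(1-\gamma)/n,1]$ and $|\Delta(s)|=O(1)$. Neither $n$ nor $Z$ depends on $R$.

**Projected gradient descent.** Let $v_0$ pay 1 and end. Use $k=R^{4Z}$ actions. At $s\in\{u_y,v_y\}$, let $k_s=kR^{-\lambda(s)}$ of them be copies of the switch and the rest copies of the default. The uniform policy switches with probability $R^{-\lambda(s)}$.

By symmetry, copies keep equal probabilities. Changing the switching probability by $x$ then moves the policy a squared distance of $x^2(1/k_s+1/(k-k_s))$. With $\omega=1/k$, the update is therefore

$$
p_\alpha(s)=\mathrm{clip}_{[0,1]}\Big(p_0(s)+\frac{\alpha}{\omega R^{\lambda(s)}}\big(1-R^{-\lambda(s)}\big)\eta_\pi(s)\Delta(s)\Big).
$$

A step of at most $\omega R^{\lambda(s)-1}$ changes this probability by $O(1/R)$, and a step with $\Delta(s)\le0$ cannot raise it. This gives (i). In case (ii) the increment is $\Omega(R^{1/2})$, so $p_\alpha(s)=1$. The states outside the groups are always optimal.

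**Mirror descent and NPG.** With two actions, an update adds $\alpha\mu(s)\Delta(s)$ to the log-odds of switching. Here $\mu=\eta_\pi$ for mirror descent and $\mu=1$ for NPG. Put $B=R^{4Z+1}$ and complete the MDP as follows.

- At $s\in\{u_y,v_y\}$, the default pays $R^{\lambda(s)}/B$ and the switch pays $-R^{\lambda(s)}/B$.
- At $v_0$, the two actions pay $1$ and $-1$, and both end.
- A new state $e_2$ either moves to $v_0$ and pays $1/(BR)$, or ends and pays $-1/(BR)$.
- A new state $e_1$ either moves to $e_2$ and pays $-1/(BR^3)$, or ends and pays $1/(BR^3)$.
- With $n_1$ denoting the number of states so far, $e_1$ receives $\lceil5n_1\gamma^{-3}\rceil$ feeders.

Under the uniform policy all values are zero. The opening update is thus driven by the immediate rewards alone.

For a trial step, let $c_1\le1/2$ and $c_2\ge1/2$ be the probabilities of moving on from $e_1$ and $e_2$. Each new feeder has value $\gamma^3\sigma+o(1)$, where $\sigma=c_1c_2V(v_0)$. We have

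$$
\sigma\le\tfrac14+o(1)\ \text{ for }\alpha\le B,\qquad \sigma=\tfrac12-o(1)\ \text{ for }\alpha=BR^2,\qquad \sigma=0\ \text{ for }\alpha=\infty .
$$

The other states have total value in $[0,n_1+o(1)]$. The selected step $\alpha_0$ must therefore achieve $\sigma\ge\frac12-\frac15-o(1)$. For large $R$, this forces $B<\alpha_0<\infty$ and $c_1\ge1/4$.

Set $\omega=\alpha_0/B>1$. After the opening update, $V(v_0)=1-o(1)$. The log-odds of switching at $s\in\{u_y,v_y\}$ equal $-2\mu^0(s)\omega R^{\lambda(s)}$, where $\mu^0$ is the weight under the uniform policy.

Steps of at most $\omega R^{\lambda(s)-1}$ change these log-odds by a total of $O(\omega R^{\lambda(s)-1})$, and a step with $\Delta(s)\le0$ cannot raise them. This gives (i). In case (ii) the log-odds rise by $\Omega(\omega R^{\lambda(s)+1/2})$, which gives (ii).

Finally, when stage 1 begins, moving on from $e_1$ or $e_2$ has probability at least $1/4$ and beats ending by at least $\gamma^2/2-o(1)$. The trial step $\omega R^3$ raises both probabilities to $1-o(1)$. All states outside the groups are then within $o(1)$ of optimal. ∎

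## Appendix B: Details of the two-action example for projected gradient descent

Fix $\gamma$ and let $N$ be large. Put

$$
U=1+\gamma N,\quad W=1+\gamma U,\quad h=\sqrt{2/(\gamma W)},\quad b=\gamma h/2,\quad M=\lfloor\gamma/(4h)\rfloor,\quad \nu=\frac{\gamma U}{4W}.
$$

Then $hWb=1$, $Ub\ge1/(2h)$ and $\nu\in[\gamma/8,1/4]$.

Each of the states $x_0,\dots,x_M$ chooses between rewards 1 and 0 and then ends. Initially, $x_i$ picks reward 1 with probability $1-ih$ for $i<M$, and $x_M$ picks it with probability zero.

For each $i<M$, add states $u_i$ and $v_i$, and $N$ feeders of $u_i$. A *call* pays $-\gamma(1-h/2)$ and moves to $x_i$. It is worth $b$ if $x_i$ is optimal, and at most $-b$ if $V(x_i)\le1-h$. At $v_i$, the default ends and the switch makes the call. At $u_i$, the default moves to $v_i$, and the switch makes the call with probability $\gamma/4$ and ends otherwise. The initial policy uses the defaults, and $\rho$ is uniform. We have $n=\Theta(MN)$, so $M=\Theta(n^{1/3})$.

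Rescale the step as $\xi=\alpha(1-\gamma)/(2nh)$. Before clipping to $[0,1]$, a switching probability changes by $\xi h\Delta(s)\,nH\eta_\pi(s)$. We show by induction that line search selects $\xi=1$ at each iteration $i<M$.

At iteration $i$, the states $x_0,\dots,x_i$ are optimal. For $j>i$, calls to $x_j$ have negative worth, so $u_j$ and $v_j$ keep their defaults under every trial step. No state then leads to $x_j$, and its value rises by $\xi h$ until it reaches 1.

State $v_i$ switches with probability $\min\{1,\xi\}$, and $u_i$ switches with probability $p=\min\{1,\nu\xi\}$. Together with the feeders, they have total value

$$
b\min\{1,\xi\}+Ub\gamma\big[(1-p)\min\{1,\xi\}+p/4\big].
$$

The only other state that changes its policy is $u_{i-1}$, when $i\ge1$. Its switching probability falls from $\nu$ at rate $3\nu$ and reaches zero at $\xi=1/3$.

The displayed quantity is strictly increasing on $[0,1]$, and all other contributions are nondecreasing. For $\xi>1$, it falls below its value at $\xi=1$ by

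$$
\tfrac34Ub\gamma\min\{\nu(\xi-1),\,1-\nu\}\ \ge\ \min\Big\{\frac{3\gamma^2(\xi-1)}{64h},\ \frac{9\gamma}{32h}\Big\}.
$$

Over the same range, the states $x_j$ gain at most $\min\{\gamma(\xi-1)/4,\ \gamma/(4h)\}$ in total. This is strictly smaller once $h<3\gamma/16$, so $\xi=1$ is the unique optimum.

The initial error is 1. After $M=\Theta(n^{1/3})$ iterations, the error at $x_M$ is still $1-Mh\ge3/4$. ∎
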